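# Continuity of the Optimal Parameter Function in Elliptic Identification Problems with $H^s$-Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regularity of a diffusion coefficient identified from bounded data under bounds $m\le a\le M$. The Tikhonov term is a Slobodeckij norm of order $0<s<1$, possibly with a weight that is bounded above and below. In every dimension $N\ge2$, stationary parameters have no interior jump points. On planar $C^2$-domains they are Hölder continuous up to the boundary if
$$s\ \ge\ 1-\frac3\pi\arcsin\frac{\sqrt{3mM}}{m+M}.$$
For every smaller $s$ we construct a weight and data on a disc for which the unique global minimizer is discontinuous. The threshold comes from a sharp bound for the product of two periodic Sturm–Liouville eigenvalues.

**Keywords.** Parameter identification, Tikhonov regularization, fractional obstacle problem, regularity of optimal controls, extremal eigenvalues

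**Mathematics Subject Classification (2020).** 49N60, 35R30, 35R11, 34L15

## 1. Introduction

We consider the following problem of Aßmann and Rösch [3]:
$$
\left.\begin{array}{ll}
\text{minimize}& J(y,a)=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\alpha2\|a\|_k^2\\[2pt]
\text{subject to}& -\nabla\cdot(a\nabla y)=g\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma,\\[2pt]
& a\in A_{ad}=\{a\in H^s(\Omega): m\le a\le M\text{ a.e.}\}.
\end{array}\right\}\tag{1}
$$
Throughout, $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded Lipschitz domain with boundary $\Gamma$. We assume $g,y_d\in L^\infty(\Omega)$, $\alpha>0$, $0<m<M$ and $0<s<1$. No particular Hilbert norm on $H^s(\Omega)$ is fixed in [3]. We admit all norms
$$
\|a\|_k^2=\int_\Omega a^2dx+\iint_{\Omega\times\Omega}k(x,z)\frac{|a(x)-a(z)|^2}{|x-z|^{N+2s}}\,dx\,dz,\tag{2}
$$
where the *weight* $k$ is symmetric, measurable and lies between two positive constants. The choice $k=1$ gives the usual norm $\|\cdot\|_{H^s(\Omega)}$.

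Orders $s<\frac12$ are proposed in [3] because $H^s(\Omega)$ then contains jumping coefficients. We ask whether a solution of (1) ever uses this freedom: can the optimal parameter be discontinuous? It solves a fractional obstacle problem with source $\nabla y\cdot\nabla p$, where $p$ is the adjoint state. A discontinuity of $a$ can make this source singular, and the singular source might in turn sustain the discontinuity.

We will show that jumps never occur. In the plane, other discontinuities are governed by
$$
s_*=1-\gamma_*,\qquad \gamma_*=\frac3\pi\arcsin\frac{\sqrt{3mM}}{m+M}.\tag{3}
$$
For $s\ge s_*$, every stationary parameter on a $C^2$-domain is Hölder continuous, for every weight. For $s<s_*$ and a suitable weight, even a unique global minimizer can be discontinuous. We do not decide whether this happens for the particular weight $k=1$.

Let us relate this to earlier work. The second-order theory in [3] requires $s\ge N/\bar q$, where $\bar q$ is an exponent of gradient integrability valid for all admissible parameters. Higher regularity for $H^s$-regularized problems with bounds is obtained in [4] by means of a multilevel norm. Gradient integrability is also the basis of the recent study [1] of total variation regularization. In the plane, the limits of estimates for a single solution are known. The example in [7] forces $2/\bar q\ge1-\sqrt{m/M}$, and the best Hölder exponent is $\frac4\pi\arctan\sqrt{m/M}$ by a theorem of Piccinini and Spagnolo [14]. The size conditions suggested by these exponents are linear in $M-m$ for small contrast, whereas $s_*$ is quadratic.

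The gain comes from estimating $y$ and $p$ together. Their Gram determinant controls the product of the integrals of $(\nabla y\cdot\nabla p)^+$ and $(\nabla y\cdot\nabla p)^-$, and it suffices that one factor is small. The differential inequality for this determinant is due to Li and Wang [11]. Our main new ingredient is the sharp constant in it, given by a two-eigenvalue counterpart of the Wirtinger inequality in [14]. A different extremal problem for two eigenvalues, with Dirichlet conditions and $L^1$-potentials, is solved in [12]. The comparison argument in Section 2 follows a scheme known from optimal design with perimeter penalization [2, 8].

Section 2 excludes jumps. Section 3 contains the planar continuity theorem, the eigenvalue inequality and the counterexample.

## 2. Absence of jumps

We begin with some notation. Let $f(a)=J(y(a),a)$ be the reduced objective. The adjoint state $p\in H_0^1(\Omega)$ solves $-\nabla\cdot(a\nabla p)=y-y_d$. Its right hand side is bounded, since $g$ and hence $y$ are bounded. We call $a\in A_{ad}$ *stationary* if
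$$
\alpha(a,b-a)_k\ge\int_\Omega(b-a)\nabla y\cdot\nabla p\,dx\qquad\forall b\in A_{ad}.\tag{4}
$$
Minimizers exist and are stationary [3, Theorem 2.3 and Lemma 3.2].

A point is *regular* if $a$ has a Hölder continuous representative near it. We write $a_{x,r}=a(x+r\,\cdot)$ and denote the mean of $w$ over $D$ by $\langle w\rangle_D$. Solutions of $\nabla\cdot(b\nabla w)=0$ are called $b$-harmonic. The letter $c$ denotes constants that may change from line to line.

**Theorem 2.1.** *Let $N\ge2$, $0<s<1$, and let $a$ be stationary.*

1. *Let $x\in\Omega$. Suppose that, as $r\to0$, $a_{x,r}$ converges in $L^1(B_1)$ to a function that is constant on each side of a hyperplane through $0$. Then $x$ is regular. In particular, all Lebesgue points are regular, and $a$ has no approximate jump point in $\Omega$.*
2. *Let $y,p\in W^{1,q}_{loc}(\Omega)$ with $2\le q<\infty$. The relatively closed set of non-regular points of $\Omega$ is $\mathcal H^{N-sq}$-null if $sq<N$, and empty if $sq\ge N$.*

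The proof needs four lemmata. For a weight $k$ on $\mathbb R^N\times\mathbb R^N$ set
$$\mathcal E_k(a,\varphi)=\iint k(x,z)\frac{(a(x)-a(z))(\varphi(x)-\varphi(z))}{|x-z|^{N+2s}}\,dx\,dz.$$
We write $L_ka\ge h$ in $D$ if $\mathcal E_k(a,\varphi)\ge\int h\varphi$ for all bounded nonnegative $\varphi\in H^s(\mathbb R^N)$ with compact support in $D$. The reverse inequality is defined likewise.

A triple $(a,y,p)$ is a *local solution* in a ball $B$ if $a:\mathbb R^N\to[m,M]$, $\mathcal E_k(a,a)<\infty$, $y,p\in H^1(B)$, and for some constant $K$
$$
|\nabla\cdot(a\nabla y)|+|\nabla\cdot(a\nabla p)|\le K,\qquad -F^--K\le L_ka\le F^++K\quad\text{in }B,\tag{5}
$$
where $F=\nabla y\cdot\nabla p$. Passing to $a_{x,r}$ preserves the bounds of the weight and multiplies the bounds for $L_ka$ by $r^{2s}$.

**Lemma 2.2.** *Let $a$ be stationary. Near each point of $\Omega$, the triple $(a,y,p/\alpha)$ agrees with a local solution. If $N=2$ and $\Gamma$ is of class $C^2$, the same holds near each boundary point after a bi-Lipschitz change of variables and a reflection.*

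*Proof.* (i) *Removal of the constraints.* We derive a Lewy–Stampacchia inequality, cf. [15]. Replace $p$ by $p/\alpha$, and let $\mathcal E$ be the bilinear form of the double integral in (2). For $0\le\varphi\in H^s(\Omega)\cap L^\infty(\Omega)$ put $\psi=\varphi-(a-m)/\varepsilon$. Taking $b=\max(a-\varepsilon\varphi,m)$ in (4) gives $\mathcal E(a,\varphi-\psi^+)\le\int F^+\varphi$. Moreover,
$$\mathcal E(a,\psi^+)=\varepsilon\mathcal E(\varphi-\psi,\psi^+)\le\varepsilon\mathcal E(\varphi-\psi^+,\psi^+)\le\tfrac\varepsilon4\mathcal E(\varphi,\varphi).$$
Let $\varepsilon\to0$ and repeat the argument with $b=\min(a+\varepsilon\varphi,M)$. We obtain
$$-\int_\Omega(F^-+M)\varphi\le\mathcal E(a,\varphi)\le\int_\Omega F^+\varphi.$$

(ii) *Interior points.* Extend $k$ by $1$. Replace $a$ by $m+\zeta(a-m)$, where $\zeta\in C_c^\infty(\Omega)$, $0\le\zeta\le1$ and $\zeta=1$ near $\overline B$. For test functions supported in $B$, this changes the form only by integration against a bounded function.

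(iii) *Boundary points.* By the Kellogg–Warschawski theorem, a bi-Lipschitz conformal map takes a half disc onto a relative neighbourhood of the point, with the diameter going into $\Gamma$. It preserves the Dirichlet forms and $F\,dx$, and it transforms $k$ into another weight $\tilde k$. The rest of $\Omega$ contributes a bounded term as in (ii).

Extend $y,p$ oddly and $a$ evenly under the reflection $x\mapsto x^*$. For $x,z$ in the half disc, give each of the pairs $(x,z)$, $(x,z^*)$, $(x^*,z)$, $(x^*,z^*)$ the weight
$$\tilde k(x,z)\Big(1+\frac{|x-z|^{2+2s}}{|x-z^*|^{2+2s}}\Big)^{-1}\in\big[\tfrac12\tilde k(x,z),\tilde k(x,z)\big].$$
The form on the disc, tested with $\varphi$, equals the form on the half disc, tested with $\varphi(x)+\varphi(x^*)$. Since $F$ is even, we can finish as in (ii). □

We use two results of Dyda and Kassmann [5, Theorems 1.1 and 1.2]. Let $u$ be bounded with $\mathcal E_k(u,u)<\infty$. If $\mathcal E_k(u,\varphi)=0$ for all $\varphi\in H^s(\mathbb R^N)$ vanishing outside $B_1$, then
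$$[u]_{C^{0,\beta}(B_{1/2})}\le c\|u\|_{L^\infty(\mathbb R^N)}.\tag{6}$$
If $u\ge0$ in $B_1$ and $L_ku\ge-K$ near $\overline{B_1}$, then
$$\langle u^{p_0}\rangle_{B_{1/2}}^{1/p_0}\le c\Big(\operatorname*{ess\,inf}_{B_{1/4}}u+\int_{|z|>1}\frac{u^-(z)}{|z|^{N+2s}}dz+K\Big).\tag{7}$$
Here $c,\beta,p_0>0$ depend only on $N$, $s$ and the bounds of $k$. The following consequence is standard.

**Lemma 2.3.** *If $u$ is bounded, $\mathcal E_k(u,u)<\infty$ and $L_ku\ge-K$ in an open set $D$, then every point of $D$ is a Lebesgue point of $u$.*

*Proof.* As $r\downarrow0$, $\mu(r)=\operatorname{ess\,inf}_{B_r(x)}u$ increases to a limit $\mu_0$. Apply (7) to $u_{x,r}-\mu(r)$. The right hand side is at most
$$c\Big(\mu_0-\mu(r)+\int_{|z|>1}\frac{\mu_0-\mu(2r|z|)}{|z|^{N+2s}}dz+Kr^{2s}\Big),$$
which tends to zero. As $u$ is bounded, $u_{x,r}\to\mu_0$ in $L^1(B_{1/2})$. □

Now fix a local solution. For $r\le1$ and $\overline{B_r(x)}\subset B$ define
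$$e_w(x,r)=1+\langle|\nabla w|^2\rangle_{B_r(x)},\qquad\Lambda(x,r)=r^{2s}\sqrt{e_y(x,r)\,e_p(x,r)}.$$

**Lemma 2.4.** *For every $C>0$ there are $\tau\in(0,\frac14)$ and $\varepsilon>0$ with the following property. Suppose that $b:B_{1/2}\to[m,M]$ is measurable and that all $b$-harmonic functions satisfy*
$$\|\nabla w\|_{L^\infty(B_{1/4})}^2\le C\|\nabla w\|^2_{L^2(B_{1/2})}.\tag{8}$$
*Then $r+\|a_{x,r}-b\|_{L^1(B_{1/2})}\le\varepsilon$ implies $\Lambda(x,\tau r)\le\frac12\Lambda(x,r)$.*

*Proof.* Let $w=y_{x,r}/r$. Meyers' estimate [13] gives $\|\nabla w\|_{L^q(B_{1/2})}^2\le c\,e_y(x,r)$ for some $q>2$ depending only on $N$ and $M/m$. Let $w_0$ be $b$-harmonic in $B_{1/2}$ with the boundary values of $w$. Testing with $w-w_0$ and using Hölder's inequality, we find
$$\int_{B_{1/2}}|\nabla(w-w_0)|^2\le c\int_{B_{1/2}}|a_{x,r}-b|^2|\nabla w|^2+cr^2\le c\,\varepsilon^{1-2/q}e_y(x,r).$$
Hence $e_y(x,\tau r)\le c(1+C+\tau^{-N}\varepsilon^{1-2/q})e_y(x,r)$, and the same holds for $p$. Choose $\tau$ with $c(2+C)\tau^{2s}\le\frac12$, and then $\varepsilon$ with $\varepsilon^{1-2/q}\le\tau^N$. □

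**Lemma 2.5.** *If $\liminf_{r\to0}\Lambda(x_0,r)=0$, then $x_0$ is regular.*

*Proof.* Let $b$ minimize the rescaled energy $\mathcal E$ among functions equal to $a_{x,r}$ outside $B_1$. Truncation shows $m\le b\le M$. Put $d=a_{x,r}-b$ and test (5) with $d^+$ and $d^-$. With the fractional Friedrichs inequality we get
$$\|d\|_{L^2(B_1)}^2\le c\,\mathcal E(d,d)=c\,\mathcal E(a_{x,r},d)\le cr^{2s}\langle|F|+K\rangle_{B_r(x)}\le c\Lambda(x,r).\tag{9}$$
By (6) and Schauder estimates, $b$ satisfies (8) with a fixed $C$. Since $r^{2s}\le\Lambda(x,r)$, Lemma 2.4 yields $\varepsilon_0>0$ such that $\Lambda(x,r)<\varepsilon_0$ implies $\Lambda(x,\tau r)\le\frac12\Lambda(x,r)$.

This smallness holds at $x_0$ for some radius, and by continuity for all nearby $x$. Iteration gives $\Lambda(x,r)\le cr^\mu$ for these $x$ and all small $r$, with some $\mu>0$. For $\rho=r^{1+\mu/(2N)}$, (6) and (9) imply
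$$\langle|a-b(0)|^2\rangle_{B_\rho(x)}\le c(\rho/r)^{2\beta}+c(r/\rho)^Nr^\mu\le c\rho^{\mu'}$$
with $\mu'>0$. Campanato's criterion completes the proof. □

*Proof of Theorem 2.1.* Let $b$ equal $b_+$ and $b_-$ on the two sides of the hyperplane, and let $w$ be $b$-harmonic. On the positive side, $w(x)-w(x^*)$ and $b_+w(x)+b_-w(x^*)$ are harmonic. They have zero Dirichlet and zero Neumann data on the hyperplane, respectively, so (8) follows by reflection. Lemma 2.4 then applies for all small $r$, and Lemma 2.5 proves the first assertion.

At a non-regular point, Lemma 2.5 and Hölder's inequality give
$$\liminf_{r\to0}r^{sq-N}\int_{B_r(x)}(|\nabla y|+|\nabla p|)^q>0.$$
This is impossible for $sq\ge N$. For $sq<N$ it holds only on an $\mathcal H^{N-sq}$-null set [6, Section 2.4.3]. □

## 3. The size condition in the plane

From now on $N=2$. We abbreviate
$$\kappa=\frac{M+m}{2\sqrt{mM}},\qquad\lambda=\sqrt{\kappa^2-1},$$
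so that $\kappa\sin(\gamma_*\pi/3)=\sin(\pi/3)$.

### 3.1. Continuity of stationary parameters

**Theorem 3.1.** *Let $N=2$ and $s_*\le s<1$. For every weight $k$, every stationary parameter $a$ is locally Hölder continuous in $\Omega$. If $\Gamma$ is of class $C^2$, then $a\in C^{0,\beta}(\overline\Omega)$ and $y,p\in C^{1,\beta}(\overline\Omega)$ for some $\beta>0$.*

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. For measurable $a:\mathbb T\to[m,M]$, let $0<\gamma_1\le\gamma_2$ be the square roots of the first two positive eigenvalues of $-(aY')'=\gamma^2aY$ on $\mathbb T$. The proof relies on the estimate
$$\gamma_1\gamma_2\ge\gamma_*^2.\tag{10}$$
Equality holds exactly when $a$ alternates between $M$ and $m$ on six equal arcs. We postpone the proof of these facts to Section 3.2.

**Lemma 3.2.** *Let $a:B_1\to[m,M]$ be measurable and let $u_1,u_2\in H^1(B_1)$ be $a$-harmonic, with Gram matrix*
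$$E(r)=\Big(\int_{B_r}a\nabla u_i\cdot\nabla u_j\Big)_{i,j}.$$
*Then $r^{-4\gamma_*}\det E(r)$ is nondecreasing on $(0,1]$. If it is a positive constant on $[\frac12,1]$, then $\nabla u_1,\nabla u_2$ are bounded on $B_1\setminus B_{1/2}$, and $a$ takes each of the values $m,M$ on half of this annulus.*

*Proof.* We follow [11, Lemma 1]. Consider almost any $r$ with $\det E(r)>0$, and let $\gamma_1,\gamma_2$ belong to $a(r,\cdot)$. Choose a basis $v_1,v_2$ of the span of $u_1,u_2$ that is orthonormal for the energy on $B_r$. After a rotation, $v_2(r,\cdot)$ is orthogonal in $L^2(a\,d\theta)$ to an eigenfunction for $\gamma_1$. Subtract constants so that both traces have weighted mean zero. Green's formula and the variational characterization of $\gamma_j$ give
$$2\gamma_j=2\gamma_j\int_{\mathbb T} a\,v_j\,r\partial_rv_j\,d\theta\le\int_{\mathbb T} a\big(\gamma_j^2v_j^2+(r\partial_rv_j)^2\big)d\theta\le r^2\int_{\mathbb T} a|\nabla v_j|^2d\theta.$$
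Summing and using (10), we get $r(\log\det E)'\ge2(\gamma_1+\gamma_2)\ge4\gamma_*$.

In the constant case, equality holds throughout for almost every $r\in(\frac12,1)$. Then $a(r,\cdot)$ is extremal in (10), the traces $v_j(r,\cdot)$ are eigenfunctions, $r\partial_rv_j=\gamma_*v_j$ and $\gamma_*\int av_j^2\,d\theta=1$. Thus $|\nabla v_j|\le c$ on $\partial B_r$, and hence $|\nabla u_i|^2\le cE_{ii}(1)$ there. □

**Lemma 3.3.** *Let $(a,y,p)$ be a local solution near $0$, and let $E(r)$ be the Gram matrix of $y,p$. With $r_j=2^{-j}$, the sequence $r_j^{-4\gamma_*}\det E(r_j)$ has a finite limit.*

*Proof.* Put $\nu=4\gamma_*<4$ and $G(r)=E(r)+r^\nu I$. Let $E_0$ be the Gram matrix of the $a$-harmonic replacements of $y,p$ in $B_r$. By (5), the differences between $y,p$ and their replacements have energy at most $cr^4$. For $\varepsilon=r^{2-\nu/2}$ we obtain, in the sense of quadratic forms, $E_0(r)\le E(r)$ and
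$$G(\tfrac r2)\le(1+\varepsilon)E_0(\tfrac r2)+\big(c\varepsilon^{-1}r^4+(\tfrac r2)^\nu\big)I\le(1+c\varepsilon)\big(E_0(\tfrac r2)+(\tfrac r2)^\nu I\big).$$
Use $\det(A+tI)=\det A+t\operatorname{tr}A+t^2$ and Lemma 3.2. This gives
$$\det G(\tfrac r2)\le(1+c\varepsilon)^2\,2^{-\nu}\det G(r).$$
The numbers $r_j^{2-\nu/2}$ are summable, so $r_j^{-\nu}\det G(r_j)$ converges. It differs from $r_j^{-\nu}\det E(r_j)$ by $\operatorname{tr}E(r_j)+r_j^\nu$, which tends to zero. □

**Lemma 3.4.** *Let the weights $k_j$ have common bounds, and let $a_j:\mathbb R^2\to[m,M]$ have finite energy. Suppose that $L_{k_j}a_j\ge-h_j$ in $B_1$, where $h_j\ge0$ is bounded in $L^1(B_1)$. Then a subsequence converges in $L^1(B_1)$ to some $a_0$. If, in addition, $h_j$ converges in $L^1(D)$ to a bounded function on an open ball $D\Subset B_1$, then every point of $D$ is a Lebesgue point of $a_0$. The same conclusions hold if $L_{k_j}a_j\le h_j$.*

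*Proof.* Let $w_j=M-a_j$ and $\zeta\in C_c^\infty(B_1)$ with $0\le\zeta\le1$. Testing with $\zeta^2w_j$ gives
$$\mathcal E_{k_j}(\zeta w_j,\zeta w_j)\le\mathcal E_{k_j}(w_j,\zeta^2w_j)+M^2\mathcal E_{k_j}(\zeta,\zeta)\le c(\zeta).$$
The first assertion follows from the compact imbedding of $H^s$.

Now take $\zeta=1$ near $\overline D$. Then $\tilde a_j=M-\zeta w_j$ satisfies $L_{k_j}\tilde a_j\ge-h_j-c$ in $D$. We may assume that $k_j\to k_\infty$ weakly-$*$. For $\varphi\in C_c^\infty(D)$, the part of $\mathcal E_{k_j}(\tilde a_j,\varphi)$ near the diagonal is uniformly small by the Cauchy–Schwarz inequality. The remaining part converges, because $\zeta w_j$ converges strongly. Hence the limit $\tilde a_0$ has finite energy and satisfies $L_{k_\infty}\tilde a_0\ge-c$ in $D$. Lemma 2.3 applies.

For the last statement replace $a_j$ by $m+M-a_j$. □

*Proof of Theorem 3.1.* By Lemma 2.2 it suffices to show that a local solution is regular at a given point, say $0$. The assertion on $y,p$ then follows from [9, Theorem 8.34].

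(i) *Splitting of the source.* Fix $r$ and let $E=E(r)$. If $E_{11}E_{22}>0$, put $t^4=E_{22}/E_{11}$ and
$$u=\tfrac12(ty+p/t),\qquad v=\tfrac12(ty-p/t).$$
Then $F=|\nabla u|^2-|\nabla v|^2$. The functions $u,v$ are orthogonal for the energy on $B_r$, and their energies are $\frac12(\sqrt{E_{11}E_{22}}\pm E_{12})$. The product of the energies is $\frac14\det E$. Consequently,
$$\min\Big(\int_{B_r}F^+,\int_{B_r}F^-\Big)\le\frac{\sqrt{\det E(r)}}{2m}.\tag{11}$$
If $E_{11}E_{22}=0$, this estimate is trivial.

(ii) *We have $r^{4s-4}\det E(r)\to0$.* Since $\det E$ is nondecreasing, it suffices to consider $r_j=2^{-j}$. For $s>s_*$ the claim follows from Lemma 3.3. Let $s=s_*$, and suppose that the limit in Lemma 3.3 is positive.

Take $u_j,v_j$ from (i) for the radius $r_j$. Along a subsequence the same one of them has the smaller energy, say $v_j$; the other case is symmetric. This energy is at most $cr_j^{2-2s}$. Rescale both functions to $B_1$ and normalize them to functions $\hat u_j,\hat v_j$ of mean zero and energy one. For $a_j=a_{0,r_j}$, (5) gives
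$$L_{k_j}a_j\ge-c|\nabla\hat v_j|^2-Kr_j^{2s}.$$
By Lemma 3.4, a subsequence satisfies $a_j\to a_0$ in $L^1(B_1)$.

The smallest eigenvalue of $E(r_j)$ is at least $\det E/\operatorname{tr}E\ge cr_j^{4\gamma_*}$. Thus the equations for $\hat u_j,\hat v_j$ have right hand sides of size $O(r_j^{2-2\gamma_*})$. Along a subsequence, $\hat u_j,\hat v_j$ converge weakly in $H^1(B_1)$ to $a_0$-harmonic functions $\hat u,\hat v$. Caccioppoli's inequality for the differences shows that the convergence is strong in $H^1_{loc}(B_1)$. The limiting Gram matrix satisfies
$$\hat E(1)\le I,\qquad\det\hat E(\tfrac12)=\lim_j\frac{\det E(r_{j+1})}{\det E(r_j)}=2^{-4\gamma_*}.$$
We are therefore in the constant case of Lemma 3.2. In particular, $\nabla\hat v$ is bounded on the open annulus. By Lemma 3.4, every point of the annulus is a Lebesgue point of $a_0$.

But $a_0$ takes exactly the two values $m,M$ there. By connectedness, $\{a_0=M\}$ fills exactly half of some closed square in the annulus. By continuity, this square contains one of half the side length with the same property, and so on. The common point of these squares is not a Lebesgue point. This contradiction proves the claim.

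(iii) *Regularity.* Suppose that $0$ is not regular, and write $\Lambda(r)=\Lambda(0,r)$. By Lemma 2.5, $\Lambda$ is bounded away from zero. For large $j$ choose $\rho_j\le1/j$ with $\Lambda(\rho_j)\le2\inf_{(0,1/j]}\Lambda$.

By (11) and (ii), a subsequence of $a_{0,\rho_j}$ satisfies one of the two inequalities of Lemma 3.4 with $h_j\to0$ in $L^1(B_1)$. Hence we may assume that it converges to some $a_0$ with a Lebesgue value $b$ at $0$. Take $\tau,\varepsilon$ from Lemma 2.4 for the constant coefficient $b$. Fix $\rho\le1$ such that $\|a_0(t\,\cdot)-b\|_{L^1(B_{1/2})}<\varepsilon/2$ for all $t\le\rho$.

For each $n$ and all sufficiently large $j$, Lemma 2.4 can be applied $n$ times, starting at the radius $\rho\rho_j$. It gives
$$\tfrac12\Lambda(\rho_j)\le\Lambda(\tau^n\rho\rho_j)\le2^{-n}\Lambda(\rho\rho_j)\le2^{-n}\rho^{-2}\Lambda(\rho_j).$$
This is false for large $n$. □

### 3.2. The eigenvalue inequality

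It remains to establish (10). This subsection is independent of the previous one.

**Theorem 3.5.** *Every measurable $a:\mathbb T\to[m,M]$ satisfies $\gamma_1\gamma_2\ge\gamma_*^2$. Equality holds if and only if, up to a null set, $a$ alternates between $M$ and $m$ on six equal arcs. In that case $\gamma_1=\gamma_2=\gamma_*$.*

Multiplying $a$ by a constant, we assume $mM=1$ in this subsection. Then $M=\kappa+\lambda$ and $m=\kappa-\lambda$. For measurable $b:\mathbb T\to[-1,1]$ put $\rho=\kappa+\lambda b$ and $\sigma=\kappa-\lambda b$. We consider the relaxed periodic problem
$$Q'=\gamma\sigma P,\qquad P'=-\gamma\rho Q,\tag{12}$$
that is, $-(Q'/\sigma)'=\gamma^2\rho Q$. If $\rho=a$, then $\sigma=m+M-a\ge1/a$, with equality where $a\in\{m,M\}$. By the min-max principle, the relaxed eigenvalues do not exceed the original ones.

We recall some periodic Sturm–Liouville theory, see [16]. One has $0<\gamma_1\le\gamma_2<\gamma_3$, and eigenfunctions for $\gamma_1,\gamma_2$ have exactly two zeros. The positive $\gamma_j$ are, with multiplicity, the points where the monodromy matrix of (12) has trace $2$. The system is affine in $b$, so weak-$*$ convergence of $b$ implies locally uniform convergence of this trace for $\gamma\in\mathbb C$. Thus the eigenvalues are weak-$*$ continuous, and some $b$ minimizes $\gamma_1\gamma_2$.

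Fix a minimizer. Let $(Q_j,P_j)$, $j=1,2$, be periodic solutions for $\gamma_j$ with $\int\rho Q_iQ_j=\frac\pi2\delta_{ij}$. Then also $\int\sigma P_j^2=\frac\pi2$. We now write $Q=(Q_1,Q_2)$, $P=(P_1,P_2)$ and
$$S=|Q|^2-|P|^2,\qquad Z=2(P_1Q_2-Q_1P_2),\qquad\Pi=\gamma_1Q_1P_1+\gamma_2Q_2P_2.$$
From (12),
$$(|Q|^2)'=2\sigma\Pi,\qquad(|P|^2)'=-2\rho\Pi,\qquad S'=4\kappa\Pi.\tag{13}$$

**Lemma 3.6.** *We have $bS=|S|$ almost everywhere. Moreover, $\kappa(|Q|^2+|P|^2)+\lambda|S|=1$ and $Z\ne0$ everywhere.*

*Proof.* The pair $\gamma_1^2,\gamma_2^2$ is separated from the rest of the spectrum. By perturbation theory [10, Chapter VII], $\log(\gamma_1\gamma_2)$ is differentiable in each bounded direction $d$, also when $\gamma_1=\gamma_2$. Its derivative is $-\frac\lambda\pi\int d\,S$. Minimality gives $bS=|S|$.

It follows that $|S|'=bS'$ almost everywhere. By (13), $\kappa(|Q|^2+|P|^2)+\lambda|S|$ is constant. It equals $\rho|Q|^2+\sigma|P|^2$ almost everywhere, and the latter has mean one.

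If $\gamma_1=\gamma_2$, then $Z$ is a nonzero constant Wronskian. Otherwise, let $\omega_j$ be a continuous argument of $Q_j-iP_j$. It satisfies $\omega_j'=\gamma_j(\rho\cos^2\omega_j+\sigma\sin^2\omega_j)$ and increases by $2\pi$ over a period. At a zero of $Z$ we would have $\omega_2-\omega_1=n\pi$ for an integer $n$. Sturm comparison would then give $\omega_2-\omega_1>n\pi$ at all later points, contrary to periodicity. □

To analyse the minimizer we introduce the following functions of $(Q,P)\in\mathbb R^4$:
$$w^+=M^{1/2}Q-im^{1/2}P,\qquad w^-=M^{1/2}P+im^{1/2}Q.$$
For $w=w^\pm\in\mathbb C^2$ set
$$H_\pm=|w|^2,\quad X_\pm=|w_1|^2-|w_2|^2,\quad Y_\pm=2\operatorname{Re}(\bar w_1w_2),\quad\Xi_\pm=w_1^2+w_2^2.$$
Direct calculation gives $2\operatorname{Im}(\bar w_1w_2)=Z$ for both signs, and
$$|\Xi_\pm|^2=X_\pm^2+Y_\pm^2=H_\pm^2-Z^2,\qquad\Xi_\pm=\frac{\lambda H_\pm\pm S}{\kappa}\mp2i\,Q\cdot P.\tag{14}$$
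At points of our trajectory with $\pm S\ge0$, Lemma 3.6 gives $H_\pm=1$ and $\operatorname{Re}\Xi_\pm\ge\lambda/\kappa$. Hence $0<|Z|\le1/\kappa$, and $\vartheta_\pm=\arg\Xi_\pm\in(-\frac\pi2,\frac\pi2)$ is smooth near these points.

Let $D_\pm$ denote differentiation along the vector field on $\mathbb R^4$ given by the two systems (12) with $b=\pm1$. Then $D_\pm w_j^\pm=i\gamma_jw_j^\pm$. Put $\delta=\gamma_2-\gamma_1$ and omit the signs. We have $D\Xi=i(\gamma_1+\gamma_2)\Xi-i\delta(w_1^2-w_2^2)$, and where $H=1$ we obtain
$$DX=0,\qquad DY=-\delta Z,\qquad DZ=\delta Y,\qquad D\vartheta=\gamma_1+\gamma_2-\frac{\delta X}{|\Xi|^2}.\tag{15}$$

**Lemma 3.7.** *For a minimizer, $\gamma_1=\gamma_2$.*

*Proof.* Suppose that $\delta>0$. We construct a periodic function whose derivative has negative mean.

The function $\Psi(t)=\sqrt t\arctan\sqrt t$ extends analytically across $t=0$. For $t\ge0$ it satisfies $\Psi\ge0$ and $\Psi'>0$. Define
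$$\chi(Z)=\frac1Z\,\Psi\Big(\frac{1-\kappa^2Z^2}{\lambda^2}\Big),\qquad V_\pm=X_\pm\vartheta_\pm+Y_\pm\chi(Z).$$
For $0<|Z|\le1/\kappa$ we have $Z\chi\ge0$ and $\chi'<0$. At points of the trajectory with $\pm S\ge0$, (15) gives
$$D_\pm V_\pm-(\gamma_1+\gamma_2)X_\pm=-\delta\Big(\frac{X_\pm^2}{|\Xi_\pm|^2}+Z\chi-Y_\pm^2\chi'\Big)<0.\tag{16}$$
The inequality is strict because $X_\pm^2+Y_\pm^2>0$.

Where $S=0$, the trajectory lies on the manifold
$$\mathcal N=\big\{|Q|^2=|P|^2=\tfrac1{2\kappa},\ Z\ne0\big\}.$$
We claim that $V_+=V_-$ on $\mathcal N$. Let $\phi_Q,\phi_P$ be the polar angles of $Q,P$, and put $\tau=\phi_Q+\phi_P$, $\eta=\phi_Q-\phi_P$. On $\mathcal N$ we have
$$X_\pm+iY_\pm=e^{i\tau}\Big(\cos\eta\pm i\frac\lambda\kappa\sin\eta\Big),\qquad Z=\frac{\sin\eta}\kappa,\qquad\tan\vartheta_\pm=\mp\frac{\cos\eta}\lambda.$$
Hence $\chi(Z)=\kappa\vartheta_+\tan\vartheta_+/\sin\eta$, and
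$$V_+-V_-=2\vartheta_+\cos\tau\,(\cos\eta+\lambda\tan\vartheta_+)=0.$$
Setting $V=V_\pm$ where $\pm S\ge0$ therefore defines a Lipschitz function on $\mathbb T$.

At almost every point of $\{S=0\}$ we have $\Pi=0$. By (13), both vector fields are tangent to $\mathcal N$ there, so $D_-V_+=D_-V_-$. Consequently, $V'=\frac{1+b}2D_+V_++\frac{1-b}2D_-V_-$ almost everywhere on this set. Off this set, $b=\operatorname{sign}S$. Thus (16) implies, almost everywhere on $\mathbb T$,
$$\frac{V'}{\gamma_1+\gamma_2}<\frac{1+b}2X_++\frac{1-b}2X_-=\rho(Q_1^2-Q_2^2)+\sigma(P_1^2-P_2^2).$$
Both sides have integral zero, which is a contradiction. □

We also need a transfer matrix. Put
$$A(a)=\begin{pmatrix}0&1/a\\-a&0\end{pmatrix},\qquad T(\xi,\eta)=e^{\eta A(m)}e^{\xi A(M)}.$$
Since $A(a)^2=-I$, we find, for arbitrary $0<m<M$,
$$\tfrac12\operatorname{tr}T(\xi,\eta)=\kappa^2\cos(\xi+\eta)-\lambda^2\cos(\xi-\eta).\tag{17}$$

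*Proof of Theorem 3.5.* For a relaxed minimizer let $\gamma=\gamma_1=\gamma_2$. Then $R=\sqrt{1-Z^2}$ is a constant in $[\lambda/\kappa,1)$. By (14), $|S|=\kappa R\cos\vartheta_\pm-\lambda$ where $\pm S\ge0$.

If $R=\lambda/\kappa$, then $S\equiv0$ and $Q\cdot P\equiv0$. Differentiating the latter identity gives $\rho=\sigma$. Hence $b=0$ and $\gamma=1/\kappa$.

Otherwise, let $\vartheta_0=\arccos\frac{\lambda}{\kappa R}\in(0,\frac\pi2)$. At a zero of $S$ we have $|\vartheta_\pm|=\vartheta_0$, so $Q\cdot P\ne0$ and the zero is simple. Where $\pm S>0$ we have $\vartheta_\pm'=2\gamma$. Therefore $S$ has zeros, and between consecutive zeros the angle runs from $-\vartheta_0$ to $\vartheta_0$. So $b$ alternates between $1$ and $-1$ on $2n$ equal arcs, and $\vartheta_0=\gamma\pi/n$.

By (17), the transfer matrix over two arcs has half trace $1-2\kappa^2\sin^2\vartheta_0$. This lies in $(-1,1)$ because $R<1$, so the matrix is conjugate to a rotation different from $\pm I$. All solutions are periodic and wind once around the origin over $n$ such steps. Hence the rotation angle is $2\pi/n$, $n\ge3$, and $\kappa\sin(\gamma\pi/n)=\sin(\pi/n)$. This means
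$$\gamma=\frac{\phi(\pi/n)}{\pi/n},\qquad\phi(t)=\arcsin\frac{\sin t}\kappa.\tag{18}$$

The derivative $\phi'(t)=(1+\lambda^2/\cos^2t)^{-1/2}$ is strictly decreasing on $[0,\frac\pi2)$. Thus the values (18) increase strictly with $n$ towards $1/\kappa$. The smallest possibility is $\gamma_*$, and it occurs only for $n=3$.

Conversely, consider six equal arcs and $\gamma=\gamma_*$. The transfer matrix has trace $-1$, so its cube is $I$. Hence $\gamma_*^2$ is a double eigenvalue, which gives $\gamma_2\le\gamma_*$. The lower bound then forces $\gamma_1=\gamma_2=\gamma_*$.

This solves the relaxed problem. The comparison after (12), with $\rho=a$, gives the theorem, including the equality case. □

### 3.3. Sharpness

**Theorem 3.8.** *Let $0<s<s_*$ and $\Omega=B_8\subset\mathbb R^2$. There are a weight $k$ and a parameter $\bar a\in A_{ad}$ with the following properties. The function $\bar a$ is smooth off the origin, and it is nonconstant and homogeneous of degree zero in $B_1$. For every $\alpha>0$ there are $g\in C^\infty(\overline\Omega)$ and $y_d\in C(\overline\Omega)$ such that*
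$$f(a)\ge f(\bar a)+\frac\alpha2\|a-\bar a\|^2_{H^s(\Omega)}\qquad\forall a\in A_{ad}.$$
*In particular, the unique global minimizer of (1) is discontinuous.*

We first construct the singular profile. Put $\gamma=1-s\in(\gamma_*,1)$.

**Lemma 3.9.** *There are a smooth function $a_0:\mathbb T\to[m,M]$ and $a_0(\theta)$-harmonic functions $u,v\in H^1_{loc}(\mathbb R^2)$, homogeneous of degree $\gamma$, with the following properties. The sets $I_+=\{a_0=M\}$ and $I_-=\{a_0=m\}$ are arcs of positive length. For $x\neq0$ we have $|\nabla u|>|\nabla v|$ if $\arg x\in I_+$, and $|\nabla u|<|\nabla v|$ if $\arg x\in I_-$.*

*Proof.* Let $L=2\pi\gamma/3$ and $T(\xi)=T(\xi,L-\xi)$. By (17), $\operatorname{tr}T(0)>-1$ because $\gamma<1$, and $\operatorname{tr}T(L/2)<-1$ because $\gamma>\gamma_*$. Choose $\xi_0\in(0,L/2)$ such that $T=T(\xi_0)$ has trace $-1$. Then $T^3=I$, and (17) shows $\operatorname{tr}T'(\xi_0)\ne0$.

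Consider $\Phi(\xi_1,\xi_2,\xi_3)=T(\xi_3)T(\xi_2)T(\xi_1)$. Its partial derivatives at $(\xi_0,\xi_0,\xi_0)$ are $W$, $T^{-1}WT$ and $T^{-2}WT^2$, where $W=T^{-1}T'(\xi_0)$. Work in a basis in which $T$ is a rotation, and split the traceless matrix $W$ into its skew and symmetric parts. The skew part is nonzero since $\operatorname{tr}(TW)\ne0$. The symmetric part is nonzero since $W$ is conjugate to $A(M)-A(m)$, which has negative determinant.

Conjugation by $T$ fixes the skew part and rotates the plane of symmetric traceless matrices by $\pm4\pi/3$. Hence the three derivatives are independent. So $\Phi$ is a local diffeomorphism onto a neighbourhood of $I$ in $SL_2(\mathbb R)$.

Divide $\mathbb T$ into consecutive arcs of lengths $\xi_i/\gamma$ and $(L-\xi_i)/\gamma$, $i=1,2,3$. Assign to them the values
$$M,\quad m,\quad M-\varepsilon,\quad m+\varepsilon,\quad M-\varepsilon,\quad m+\varepsilon,$$
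and apply a standard mollifier of radius $\varepsilon$ to obtain $a_0$. The monodromy matrix of $z'=\gamma A(a_0)z$ is continuous in $(\xi_i)$ and converges uniformly to $\Phi$ as $\varepsilon\to0$. By Brouwer's theorem it equals $I$ for suitable $\xi_i=\xi_i(\varepsilon)\to\xi_0$.

Every solution $z=(z_1,z_2)$ now gives an $a_0$-harmonic function $r^\gamma z_1(\theta)$. The equation holds across the origin, since points have zero capacity. The squared gradient of this function is
$$\gamma^2r^{-2s}\,(z_1^2+z_2^2/a_0^2),$$
and the bracket is constant on arcs where $a_0$ is constant. Let $u$ and $v$ correspond to the data $(1,0)$ and $(0,\sqrt{mM})$ at the junction of the first two arcs. As $\varepsilon\to0$, the bracket for $u$ tends to $1$ on both $I_+$ and $I_-$. The bracket for $v$ tends to $m/M$ on $I_+$ and to $M/m$ on $I_-$. Any small $\varepsilon$ will do. □

The weight will couple each point to the two sets where the constraints are active. Near the origin, it couples to points at a much larger distance from the origin. Since $s<1$, this has little effect on the active sets.

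*Proof of Theorem 3.8.* Put $\omega(x)=|x|^{-2s}$.

(i) *The parameter and the states.* Extend $a_0(\theta)$ from $\overline{B_1}$ to a function $\bar a:\overline\Omega\to[m,M]$ that is smooth off $0$ and constant near $\Gamma$. For $r>1$ we require that $\bar a=M$ exactly on $A_+=\{4\le r\le5\}$, and $\bar a=m$ exactly on $A_-=\{6\le r\le7\}$.

Modify $u,v$ smoothly outside $B_2$ so that they vanish near $\Gamma$ and
$$(\nabla u,\nabla v)=(-x/r,0)\ \text{ on }A_+,\qquad(\nabla u,\nabla v)=(0,-x/r)\ \text{ on }A_-.$$
Fix $0\le\psi\in C_c^\infty(0,1)$ with $\psi=1$ on $[\frac13,\frac23]$. For a parameter $t\ge0$, add $t\int_r^8\psi(\rho-4)\,d\rho$ to $u$ and $t\int_r^8\psi(\rho-6)\,d\rho$ to $v$. This changes the gradients only on $A_\pm$. There it increases the modulus of $F=|\nabla u|^2-|\nabla v|^2$, and $|F|\ge t^2$ on the middle thirds $A'_\pm$ of these annuli.

Let $\mathcal A=\{\bar a=m\}\cup\{\bar a=M\}$. By Lemma 3.9, homogeneity and compactness, there is $\varepsilon_0>0$, independent of $t$, with
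$$F\ge\varepsilon_0\omega\ \text{ on }\{\bar a\ge M-\varepsilon_0\},\qquad F\le-\varepsilon_0\omega\ \text{ on }\{\bar a\le m+\varepsilon_0\}.\tag{19}$$

We have $|\nabla^j\bar a|\le c|x|^{-j}$ for $j\le2$, and $\bar a$ is constant near $\Gamma$. Splitting the singular integrals at $|x-z|=|x|/2$ shows that $\bar a\in H^s(\Omega)$. It also shows that $(\bar a,h)_{H^s(\Omega)}=\int\ell h$ for bounded $h\in H^s(\Omega)$, where
$$\ell(x)=\bar a(x)+2\,\mathrm{p.v.}\!\int_\Omega\frac{\bar a(x)-\bar a(z)}{|x-z|^{2+2s}}dz,\qquad|\ell|\le c\,\omega.$$
Fix $\alpha_0>0$, independent of $t$, such that $\alpha_0|\ell|\le\frac m{4M}|F|$ on both sets in (19).

(ii) *The weight.* Set $G=F-\alpha_0\ell$ off $\mathcal A$ and $G=0$ on $\mathcal A$. Choose $c_1$, independent of $t$, with $|\nabla v|^2\le c_1m\,\omega$ off $A_-$. Define, with $0/0=0$,
$$d_+=4c_1\omega\,\frac{\bar a-m}{M-m}+\frac{G^-}{M-\bar a},\qquad d_-=4c_1\omega\,\frac{M-\bar a}{M-m}+\frac{G^+}{\bar a-m}.$$
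These nonnegative functions do not depend on $t$. By (19), the numerators $G^\mp$ vanish where the corresponding denominators are below $\varepsilon_0$. Hence, for some $c_2$,
$$4c_1\omega\le d_++d_-\le c_2\omega,\qquad d_+(\bar a-M)+d_-(\bar a-m)=G.\tag{20}$$

For $n\ge2$ put
$$R_\pm(x)=\begin{cases}\{z:\ n|x|<|z|<2n|x|,\ \arg z\in I_\pm\},&0<|x|<\frac1{2n},\\ A'_\pm,&|x|\ge\frac1{2n}.\end{cases}$$
Thus $\bar a=M$ on $R_+(x)$ and $\bar a=m$ on $R_-(x)$. Define the quadratic form
$$\mathcal B(h,h)=\sum_\pm\int_\Omega d_\pm(x)\,\big\langle|h(x)-h(\cdot)|^2\big\rangle_{R_\pm(x)}dx.$$
For $z\in R_\pm(x)$ we have $\omega(x)/|R_\pm(x)|\le c(n)|x-z|^{-2-2s}$. After symmetrizing the kernel, we obtain a bounded weight $k\ge1$ with
$$\alpha_0\|h\|_k^2=\alpha_0\|h\|_{H^s(\Omega)}^2+\mathcal B(h,h).$$

The function
$$\mu(z)=c_2\sum_\pm\int_\Omega\omega(x)\frac{\mathbf 1_{R_\pm(x)}(z)}{|R_\pm(x)|}\,dx$$
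vanishes off $\mathcal A$. In $B_1$ it is at most $cn^{2s-2}\omega(z)$, since only points with $|z|/(2n)<|x|<|z|/n$ contribute. Outside $B_1$ it is supported in $A_+'\cup A'_-$ and is bounded independently of $n$ and $t$. We can therefore fix $n$ and $t$ so large that
$$M\mu\le\frac m{2M}|F|\quad\text{on }\mathcal A.\tag{21}$$

(iii) *Expansion of the objective.* Set
$$\bar y=u+v,\qquad\bar p=\frac\alpha{\alpha_0}(u-v),\qquad g=-\nabla\cdot(\bar a\nabla\bar y),\qquad y_d=\bar y+\nabla\cdot(\bar a\nabla\bar p).$$
Both divergences vanish in $B_1$. So the data have the stated regularity, and $\bar y,\bar p$ are the state and the adjoint state of $\bar a$.

Let $a=\bar a+h\in A_{ad}$. For $w\in\{u,v\}$ define $z_w\in H_0^1(\Omega)$ by
$$\int a\nabla z_w\cdot\nabla\varphi=-\int h\nabla w\cdot\nabla\varphi\qquad\forall\varphi\in H^1_0(\Omega).$$
Then $y(a)-\bar y=z_u+z_v=:z$, and
$$
\begin{aligned}
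\frac{\alpha_0}\alpha\int(\bar y-y_d)z&=\int(a-h)\nabla(u-v)\cdot\nabla z\\
&=-\int hF+\int a|\nabla z_u|^2-\int a|\nabla z_v|^2\ \ge\ -\int hF-\int\frac{h^2}a|\nabla v|^2.
\end{aligned}
$$
Dropping the term $\frac12\|z\|_{L^2(\Omega)}^2$, we obtain
$$\frac{\alpha_0}\alpha\big(f(a)-f(\bar a)\big)-\frac{\alpha_0}2\|h\|^2_{H^s(\Omega)}\ge T_1+T_2-T_3,$$
where
$$T_1=\int(\alpha_0\ell-F)h+\mathcal B(\bar a,h),\qquad T_2=\tfrac12\mathcal B(h,h),\qquad T_3=\int\frac{h^2}a|\nabla v|^2.$$

(iv) *Estimate of the three terms.* Put $\Theta=\int_{\mathcal A}|F||h|$. By (19) and admissibility, $Fh\le0$ on $\mathcal A$. By (20), $\mathcal B(\bar a,h)\ge\int Gh-M\int\mu|h|$. The choice of $\alpha_0$ and (21) give
$$T_1\ge\Big(1-\frac m{4M}-\frac m{2M}\Big)\Theta.$$
From $|h(x)-h(z)|^2\ge\frac12h(x)^2-h(z)^2$ and $|h|\le M$ we get
$$T_2\ge c_1\int\omega h^2-\frac12\int\mu h^2\ge c_1\int\omega h^2-\frac m{4M}\Theta.$$
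On $A_-$ we have $|\nabla v|^2=|F|$ and $0\le h/a\le1-m/M$. Hence
$$T_3\le c_1\int\omega h^2+\Big(1-\frac mM\Big)\Theta.$$
Altogether, $T_1+T_2-T_3\ge0$. □

**Corollary 3.10.** *Fix $0<m<M$ and $0<s<1$. The minimizers of (1) are continuous for all bounded planar $C^2$-domains, all bounded data, all $\alpha>0$ and all norms (2) if and only if $s\ge s_*$.*

**Remark 3.11.** The strict concavity of $\phi$ in (18) gives $\gamma_*>\frac2\pi\phi(\frac\pi2)=\frac4\pi\arctan\sqrt{m/M}$. Thus, for every contrast,
$$s_*<1-\frac4\pi\arctan\sqrt{\frac mM}<1-\sqrt{\frac mM}.$$
By [7], the last expression is a lower bound for the number $2/\bar q$ in the size condition of [3]. As $M/m\to1$,
$$s_*\sim\frac{3\sqrt3}{2\pi}\Big(\frac{M-m}{M+m}\Big)^2.$$
Some rounded values are:

| $M/m$ | 1.1 | 2 | 4 | 9 |
|---|---|---|---|---|
| $s_*$ | 0.002 | 0.088 | 0.269 | 0.478 |
| $1-\sqrt{m/M}$ | 0.047 | 0.293 | 0.500 | 0.667 |

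We have $s_*<\frac12$ exactly when $M/m<5+2\sqrt6$.

## 4. Conclusion

For bounded data and the norms (2), the regularized parameter has no interior jumps, however small $s$ is. On planar $C^2$-domains it is Hölder continuous for $s\ge s_*$, and this condition is optimal within the class (2). Two questions remain open: whether the threshold is lower for the single weight $k=1$, and what replaces $s_*$ for $N\ge3$.

## References

[1] Alalabi, A., Bociu, L. and Manns, P., Optimizing the principal coefficient of elliptic equations using $L^p$-regularity, $p<\infty$. Preprint 2026, arXiv:2606.17788.

[2] Ambrosio, L. and Buttazzo, G., An optimal design problem with perimeter penalization. *Calc. Var. Partial Diff. Equ.* 1 (1993), 55–69.

[3] Aßmann, U. and Rösch, A., Identification of an unknown parameter function in the main part of an elliptic partial differential equation. *Z. Anal. Anwend.* 32 (2013), 163–178.

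[4] Aßmann, U. and Rösch, A., Regularization in Sobolev spaces with fractional order. *Numer. Funct. Anal. Optim.* 36 (2015), 271–286.

[5] Dyda, B. and Kassmann, M., Regularity estimates for elliptic nonlocal operators. *Anal. PDE* 13 (2020), 317–370. Theorem numbers refer to arXiv:1509.08320.

[6] Evans, L. C. and Gariepy, R. F., *Measure Theory and Fine Properties of Functions.* Boca Raton: CRC Press 1992.

[7] Faraco, D., Milton's conjecture on the regularity of solutions to isotropic equations. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 20 (2003), 889–909.

[8] Fusco, N. and Julin, V., On the regularity of critical and minimal sets of a free interface problem. *Interfaces Free Bound.* 17 (2015), 117–142.

[9] Gilbarg, D. and Trudinger, N. S., *Elliptic Partial Differential Equations of Second Order.* Berlin: Springer 2001.

[10] Kato, T., *Perturbation Theory for Linear Operators.* Berlin: Springer 1976.

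[11] Li, P. and Wang, J., Counting dimensions of $L$-harmonic functions. *Ann. of Math.* 152 (2000), 645–658.

[12] Meng, G., Tian, Y., Xie, B. and Zhang, M., Characterization of maximizers for sums of the first two eigenvalues of Sturm–Liouville operators. Preprint 2026, arXiv:2603.06019.

[13] Meyers, N. G., An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Ann. Scuola Norm. Sup. Pisa* 17 (1963), 189–206.

[14] Piccinini, L. C. and Spagnolo, S., On the Hölder continuity of solutions of second order elliptic equations in two variables. *Ann. Scuola Norm. Sup. Pisa* 26 (1972), 391–402.

[15] Servadei, R. and Valdinoci, E., Lewy–Stampacchia type estimates for variational inequalities driven by (non)local operators. *Rev. Mat. Iberoam.* 29 (2013), 1091–1126.

[16] Weidmann, J., *Spectral Theory of Ordinary Differential Operators.* Lecture Notes Math. 1258. Berlin: Springer 1987.
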